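# Lossless partitions for the simplicial algorithm without the simplex constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno's modified simplicial algorithm for convex maximization maximizes the affine interpolant on a simplex over the whole feasible set, and so weakens the upper bound. We ask whether further subdivision can undo this loss. A partition is called lossless if the modified and the usual bounds, maximized over its simplices, coincide for every feasible set. For a $C^2$ objective function with positive definite Hessian, we prove that every partition, in any dimension, has a lossless refinement, not necessarily a radial one. For a shape-regular triangulation, a bounded number of pieces per simplex suffices. For an arbitrary convex objective function, radial subdivisions alone bring the loss below any positive tolerance, for all feasible sets at once. In the strictly convex case, this gives a radial rule under which the modified algorithm stops at an exact optimum in any search order. We give no bound on the cost of that rule.

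**Key words:** Global optimization, convex maximization, branch-and-bound, simplicial algorithm, convex interpolation, Bregman divergence.

## 1 Introduction

The simplicial algorithm of Horst [8] maximizes a convex function $f$ over a polytope $D$ by partitioning a simplex that encloses $D$. On each simplex $S$, it replaces $f$ by the affine function $g_S$ interpolating $f$ at the vertices, and maximizes $g_S$ over $D\cap S$. Kuno [9] proposed maximizing $g_S$ over all of $D$. The linear programs then share one feasible set, and his experiments show a large saving in time. He lists three drawbacks of the modification and treats two of them. The remaining one is that the upper bound becomes weaker.

In this paper, we ask whether subdivision can remove that drawback. The modified bound of a child can exceed that of its parent, so a finer partition need not be better. The loss vanishes for all $D$ exactly when the functions $g_S$ fit together into a convex function. Our question is therefore whether a given partition can be refined so that the piecewise linear interpolant of a given convex function becomes convex.

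If no partition has to be respected, a convex interpolant is obtained by taking a lower convex hull. Such hulls underlie the algorithm of Falk and Hoffman [6] and the Bregman–Delaunay triangulations of Boissonnat, Nielsen and Nock [2]. Branch-and-bound, however, keeps the cuts it has made. For $f(\mathbf x)=|\mathbf x|^2$, keeping them is the conforming Delaunay problem of mesh generation, which is the closest earlier work. It was treated in the plane by Edelsbrunner and Tan [5] and Bishop [1], and in three dimensions by Murphy, Mount and Gable [11], Cohen-Steiner, Colin de Verdière and Yvinec [4], and Cheng and Poon [3]. We take from [3, 4, 11] the idea of shielding faces by empty neighborhoods, and from Ruppert [12] that of a local feature size. Those constructions rest on the geometry of Euclidean spheres. We replace it by a penalized nearest-point problem, which works in every dimension and leaves enough margin to absorb a varying Hessian. We know of no earlier result of this kind for general smooth convex functions.

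Section 2 defines and characterizes lossless partitions. Section 3 determines where new vertices may be placed when $f$ is $C^2$ with positive definite Hessian. Under that assumption, Section 4 constructs the lossless refinement and bounds its size. Section 5 drops smoothness and allows only radial subdivisions. It proves an approximate result for every convex $f$, and exact termination for strictly convex $f$. Section 6 states what is left open.

## 2 Two upper bounds and lossless partitions

Let $f:\mathbb R^n\to\mathbb R$ be convex, where $n\ge2$, and let $S^1$ be an $n$-simplex. We maximize $f$ over a nonempty polytope $D\subset S^1$. For an $n$-simplex $S$, let $g_S$ be the affine function on $\mathbb R^n$ that agrees with $f$ at the vertices of $S$. The usual and the modified bounding problems are

$$
\mathrm P(S)\left|\begin{array}{ll}\text{maximize}&g_S(\mathbf x)\\ \text{subject to}&\mathbf x\in D\cap S,\end{array}\right.
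\qquad
\mathrm P'(S)\left|\begin{array}{ll}\text{maximize}&g_S(\mathbf x)\\ \text{subject to}&\mathbf x\in D.\end{array}\right.
$$

A *partition* of a simplex is a finite family of full-dimensional simplices with disjoint interiors whose union is that simplex. It is a *triangulation* if its members meet face to face. It *refines* another family if each of its members lies in a member of that family. *Radial subdivision* of $S$ around $\mathbf u\in S$ replaces one vertex by $\mathbf u$ in every way that gives a full-dimensional simplex. A partition is *radial* if it results from finitely many such steps.

For a partition $\mathcal S$ of $S^1$, let $\beta(\mathcal S,D)$ and $\beta'(\mathcal S,D)$ be the largest optimal values of $\mathrm P(S)$ and $\mathrm P'(S)$, respectively, over $S\in\mathcal S$. Then

$$
\max_D f\le\beta(\mathcal S,D)\le\beta'(\mathcal S,D).
$$

We call $\mathcal S$ *lossless* if the second inequality is an equality for every $D$.

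The loss can be arbitrarily large. Let $f(\mathbf x)=|\mathbf x|^2$ in the plane, let $S^1$ contain the unit disk, and let $(0,-1)\in D$. If $\mathcal S$ contains the triangle with vertices $(\pm1,0)$ and $(0,t)$, where $0<t<1$, then $\beta'(\mathcal S,D)\ge1+1/t-t$. In contrast, $\beta(\mathcal S,D)\le\max_{S^1}f$.

**Proposition 2.1** *A partition $\mathcal T$ of $S^1$ is lossless if and only if some convex function $h$ on $S^1$ agrees with $g_T$ on every $T\in\mathcal T$. If $\mathcal T$ is lossless and refines $\mathcal S$, then*

$$
\beta'(\mathcal T,D)\le\beta(\mathcal S,D)\quad\text{for every }D.\tag{1}
$$

*Proof.* Suppose that $\mathcal T$ is lossless, and let $h=\max_{T\in\mathcal T}g_T$. Taking $D$ to be a single interior point of $T$ shows that $h=g_T$ on the interior of $T$, and hence on $T$.

Conversely, a convex function $h$ that equals $g_T$ on $T$ satisfies $h\ge g_T$ on $S^1$. Both bounds then equal $\max_Dh$.

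Finally, $T\subset S$ implies $g_T\le g_S$ on $T$, because this holds at the vertices of $T$. This gives (1). $\square$

Losslessness also settles the location of the subdivision point. Suppose that a solution $\boldsymbol\omega$ of some $\mathrm P'(T)$ attains $\beta'(\mathcal T,D)$, and let $T^*\in\mathcal T$ contain $\boldsymbol\omega$. Then $g_{T^*}(\boldsymbol\omega)=h(\boldsymbol\omega)\ge g_T(\boldsymbol\omega)$. Hence $T^*$ also has the largest bound, and $\boldsymbol\omega$ solves both $\mathrm P(T^*)$ and $\mathrm P'(T^*)$.

## 3 Placement of the new vertices

In this section, $f$ is $C^2$ near $S^1$, with positive definite Hessian on $S^1$. For $\mathbf o\in S^1$, let

$$
\|\mathbf v\|_{\mathbf o}^2=\tfrac12\mathbf v^{\mathsf T}\nabla^2f(\mathbf o)\mathbf v .
$$

After multiplying $f$ by a positive constant, we may assume that $|\mathbf v|\le\|\mathbf v\|_{\mathbf o}\le\Lambda|\mathbf v|$ for some $\Lambda\ge1$, where $|\cdot|$ is the Euclidean norm. Distances in the two norms are written $d$ and $d_{\mathbf o}$.

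Let $\mathcal C$ be a face-to-face subdivision of $S^1$ into finitely many polytopes. A *face* means a nonempty face of one of them, of any dimension from $0$ to $n$. By Hoffman's error bound for linear inequalities [7], there is a $\kappa\ge1$ such that any two intersecting faces satisfy

$$
d(\mathbf x,F\cap G)\le\kappa\max\{d(\mathbf x,F),d(\mathbf x,G)\},\quad\forall\mathbf x\in\mathbb R^n.\tag{2}
$$

A *size function* is a 1-Lipschitz function $s:S^1\to(0,\operatorname{diam}S^1]$ such that any two disjoint faces satisfy

$$
s(\mathbf x)\le\max\{d(\mathbf x,F),d(\mathbf x,G)\},\quad\forall\mathbf x\in S^1.\tag{3}
$$

Every sufficiently small positive constant is a size function. Fix a size function $s$, and set

$$
\eta=\frac1{2\Lambda\kappa},\qquad\tau=\frac{\eta^{2n}}{320},\qquad\theta=\frac{\tau^{n+1}}{10},\qquad\rho(\mathbf o)=\delta s(\mathbf o).
$$

Here $\delta\in(0,1/100]$ is so small that, for all $\mathbf o,\mathbf o'\in S^1$ with $|\mathbf o'-\mathbf o|\le10\rho(\mathbf o)$ and all $\mathbf v\ne\mathbf 0$,

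$$
\frac{\rho(\mathbf o')}{\rho(\mathbf o)},\ \frac{\|\mathbf v\|_{\mathbf o'}}{\|\mathbf v\|_{\mathbf o}}\ \in\ \left[\frac1{1+\theta},\,1+\theta\right].\tag{4}
$$

By uniform continuity of the Hessian, $\delta$ can be chosen to depend only on $f$, $S^1$ and $\kappa$.

### A penalized nearest-point problem

Fix $\mathbf o\in S^1$, and write $\rho=\rho(\mathbf o)$ and $\|\cdot\|=\|\cdot\|_{\mathbf o}$. Inner products, gradients and the projection $\pi_G$ onto a face $G$ refer to this norm. We surround $G$ by a neighborhood of radius

$$
r_G=\rho\,\eta^{\dim G}.
$$

A point $\mathbf x$ is *clear at* $\mathbf o$ if $d_{\mathbf o}(\mathbf x,G)\ge r_G$ for every face $G$ not containing $\mathbf x$. Also define

$$
p_G(\mathbf x)=r_G^2-d_{\mathbf o}(\mathbf x,G)^2,\qquad
q_F(\mathbf x)=\max\bigl(\{0\}\cup\{p_G(\mathbf x)\mid G\subsetneq F\}\bigr).
$$

**Lemma 3.1** *Let $\|\mathbf x-\mathbf o\|\le3\rho$.*

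*(i) If two faces $G\not\subset G'$ are both within $d_{\mathbf o}$-distance $r_G$ of $\mathbf x$, then $E=G\cap G'$ is a nonempty proper face of $G$, and $p_E(\mathbf x)>r_G^2$.*

*(ii) If $\mathbf x\in F$ and $q_F(\mathbf x)=0$, then $\mathbf x$ lies in the relative interior of $F$ and is clear at $\mathbf o$.*

*Proof.* (i) Both faces are within Euclidean distance $4\rho<s(\mathbf o)$ of $\mathbf o$, so they intersect by (3). Since $r_E\ge r_G/\eta$, inequality (2) gives $d_{\mathbf o}(\mathbf x,E)\le\Lambda\kappa r_G\le r_E/2$. Hence $p_E(\mathbf x)\ge\frac34r_E^2\ge3r_G^2$.

(ii) The point $\mathbf x$ is at distance at least $r_G$ from each proper face $G$ of $F$. Now let $G$ be a face with $\mathbf x\notin G$ and $G\not\subset F$. If $d_{\mathbf o}(\mathbf x,G)<r_G$, then (i) gives $p_{G\cap F}(\mathbf x)>0$. This is impossible, because $G\cap F$ is a proper face of $F$. $\square$

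The next lemma is the main step. For a point of $F$ not too close to a proper face, the shortest way out of the neighborhoods of the proper faces stays in $F$, even if leaving $F$ earns a small reward.

**Lemma 3.2** *Let $F$ be a face, let $\mathbf z\in F$ satisfy $\|\mathbf z-\mathbf o\|\le\rho$, and let $0<\lambda\le1/2$. Assume that $d_{\mathbf o}(\mathbf z,G)>2\lambda\rho$ for every face $G\subsetneq F$. Then there is a point $\mathbf y\in F$ with $q_F(\mathbf y)=0$ and $\|\mathbf y-\mathbf z\|\le\rho$ such that*

$$
\|\mathbf x-\mathbf z\|^2-\|\mathbf y-\mathbf z\|^2\ge\lambda\,d_{\mathbf o}(\mathbf x,F)^2-q_F(\mathbf x),\quad\forall\mathbf x\in\mathbb R^n.\tag{5}
$$

*Proof.* Let

$$
\psi(\mathbf x)=\|\mathbf x-\mathbf z\|^2-\lambda\,d_{\mathbf o}(\mathbf x,F)^2+q_F(\mathbf x).
$$

We have $\psi(\mathbf x)\ge\frac12\|\mathbf x-\mathbf z\|^2$ and $\psi(\mathbf z)\le\rho^2$. Thus $\psi$ has a minimizer $\mathbf y$ on $\mathbb R^n$, and $\|\mathbf y-\mathbf o\|\le3\rho$. Put $\mathbf w=\pi_F\mathbf y$ and $\mathbf v=\mathbf y-\mathbf w$. Since $\mathbf z\in F$,

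$$
\langle\mathbf z-\mathbf w,\mathbf v\rangle\le0.\tag{6}
$$

It suffices to show that $\mathbf v=\mathbf 0$ and $q_F(\mathbf y)=0$, since then $\min\psi=\|\mathbf y-\mathbf z\|^2$.

Call a face $G\subsetneq F$ *active* if $p_G(\mathbf y)=q_F(\mathbf y)$. An active face satisfies $d_{\mathbf o}(\mathbf y,G)\le r_G$. If $G,G'$ are active and $\dim G\le\dim G'$, then $G\subset G'$. Otherwise, Lemma 3.1(i) would give a face $E\subsetneq F$ with $p_E(\mathbf y)>r_G^2\ge q_F(\mathbf y)$. The active faces therefore form a chain.

The squared distance to a face $G$ is $C^1$, with gradient $2(\mathbf y-\pi_G\mathbf y)$ at $\mathbf y$. Hence $\psi$ is a maximum of finitely many $C^1$ functions, and a convex combination of the gradients of those attaining the maximum vanishes at $\mathbf y$. This reads

$$
\mathbf z+\lambda\mathbf v=\mu\mathbf y+\sum_{G\text{ active}}\mu_G\,\pi_G\mathbf y,\tag{7}
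$$

where $\mu$ and the $\mu_G$ are nonnegative and sum to one, and $\mu=0$ if $q_F(\mathbf y)>0$.

If no face is active, then $q_F(\mathbf y)=0$ and $\mathbf z-\mathbf w=(1-\lambda)\mathbf v$. So $\mathbf v=\mathbf 0$ by (6).

Otherwise, let $H$ be the largest active face. The point $\mathbf a=\mu\,\pi_H\mathbf y+\sum\mu_G\,\pi_G\mathbf y$ belongs to $H$, and (7) becomes

$$
\mathbf z-\mathbf a=\mu(\mathbf y-\pi_H\mathbf y)-\lambda\mathbf v.\tag{8}
$$

Since $\|\mathbf v\|\le\|\mathbf y-\pi_H\mathbf y\|\le r_H\le\rho$, we get $2\lambda\rho<d_{\mathbf o}(\mathbf z,H)\le(\mu+\lambda)\rho$. Thus $\mu>\lambda$, and in particular $q_F(\mathbf y)=0$.

Let $H'$ be the face whose relative interior contains $\mathbf w$. Both $H$ and $H'$ are within $r_H$ of $\mathbf y$, so Lemma 3.1(i) and $q_F(\mathbf y)=0$ force $H\subset H'$. The vector $\mathbf v$ is orthogonal to $H'$, which contains $\mathbf w$, $\mathbf a$ and $\pi_H\mathbf y$. By (6) and (8),

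$$
0\ge\langle\mathbf z-\mathbf w,\mathbf v\rangle=\langle\mathbf z-\mathbf a,\mathbf v\rangle=(\mu-\lambda)\|\mathbf v\|^2 .
$$

Therefore $\mathbf v=\mathbf 0$. $\square$

### Variation of the Hessian

The new vertices will be taken from

$$
Z=\{\mathbf x\in S^1\mid \mathbf x\text{ is clear at some }\mathbf o'\in S^1\text{ with }|\mathbf x-\mathbf o'|\le2\rho(\mathbf o')\}.
$$

Suppose that $\mathbf x\in Z$ and $|\mathbf x-\mathbf o|\le3\rho(\mathbf o)$. The corresponding $\mathbf o'$ satisfies $|\mathbf o'-\mathbf o|\le5\rho(\mathbf o)+2\delta|\mathbf o'-\mathbf o|$, so (4) applies. With the radii taken at $\mathbf o$, it gives

$$
d_{\mathbf o}(\mathbf x,G)^2\ge(1+\theta)^{-4}r_G^2\ge(1-4\theta)r_G^2\quad\text{for every face }G\not\ni\mathbf x.\tag{9}
$$

Let $F(\mathbf o)$ denote the face whose relative interior contains $\mathbf o$.

**Lemma 3.3** *For every $\mathbf o\in S^1$, there are a face $F\subset F(\mathbf o)$ and a point $\mathbf y\in Z$ in the relative interior of $F$ such that $\|\mathbf y-\mathbf o\|\le2\rho$ and*

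$$
\|\mathbf x-\mathbf o\|\ge\|\mathbf y-\mathbf o\|+10\theta\rho,\quad\forall\mathbf x\in Z\setminus F.\tag{10}
$$

*Proof.* Among the faces $F\subset F(\mathbf o)$ with $d_{\mathbf o}(\mathbf o,F)\le\tau^{\dim F+1}\rho$, choose one of least dimension $k$. The face $F(\mathbf o)$ itself qualifies. Let $\mathbf z=\pi_F\mathbf o$. For every $G\subsetneq F$, minimality gives

$$
d_{\mathbf o}(\mathbf z,G)>(\tau^k-\tau^{k+1})\rho\ge\tau^k\rho/2 .
$$

Apply Lemma 3.2 with $\lambda=\tau^k/4$. The resulting $\mathbf y$ satisfies $\|\mathbf y-\mathbf o\|\le2\rho$. By Lemma 3.1(ii), it belongs to $Z$ and to the relative interior of $F$.

Let $\mathbf x\in Z\setminus F$. If $\|\mathbf x-\mathbf o\|>3\rho$, then (10) is clear. Otherwise, (9) gives $q_F(\mathbf x)\le4\theta\rho^2$ and $d_{\mathbf o}(\mathbf x,F)^2\ge\eta^{2n}\rho^2/4$. By (5),

$$
\|\mathbf x-\mathbf z\|^2-\|\mathbf y-\mathbf z\|^2\ge(20\tau^{k+1}-4\theta)\rho^2\ge15\tau^{k+1}\rho^2 .
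$$

The two distances sum to at most $5\rho$, so they differ by at least $3\tau^{k+1}\rho$. Replacing $\mathbf z$ by $\mathbf o$ changes each by at most $\tau^{k+1}\rho$. The remaining difference is at least $\tau^{k+1}\rho\ge10\theta\rho$. $\square$

## 4 Lossless refinement for smooth objective functions

The margin in (10) allows us to replace $Z$ by a finite set, and the squared norm by the Bregman divergence of $f$.

**Theorem 4.1** *Let $f$ be $C^2$ near $S^1$, with positive definite Hessian on $S^1$. Let $\mathcal C$ be a face-to-face polytopal subdivision of $S^1$ satisfying (2), and let $s$ be a size function. Then there is a lossless triangulation $\mathcal T$ refining $\mathcal C$ such that*

*(i) $\operatorname{diam}T\le s(\mathbf x)/8$ whenever $\mathbf x\in T\in\mathcal T$;*

*(ii) for every $\mathbf x\in S^1$, at most $C$ simplices of $\mathcal T$ meet the ball of radius $s(\mathbf x)/2$ around $\mathbf x$.*

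*The constant $C$ depends only on $f$, $S^1$ and $\kappa$.*

*Proof.* Let $\gamma=\theta/\Lambda$. In the relative interior of each face, choose a maximal subset of $Z$ whose distinct points satisfy

$$
|\mathbf x-\mathbf x'|\ge\gamma\min\{\rho(\mathbf x),\rho(\mathbf x')\}.\tag{11}
$$

The union $X$ of these subsets is finite. It contains the vertices of $S^1$, by Lemma 3.3 applied at those vertices.

Inequality (11) also holds for points chosen in different faces. One of them, say $\mathbf x$, lies outside the face of the other, and (9) with $\mathbf o=\mathbf x$ gives $|\mathbf x-\mathbf x'|\ge\eta^n\rho(\mathbf x)/(2\Lambda)\ge\gamma\rho(\mathbf x)$.

Let $h$ be the largest convex function on $S^1$ that does not exceed $f$ on $X$. Its domains of linearity form a polytopal subdivision of $S^1$. Each is the convex hull of a *contact set*

$$
A=\{\mathbf x\in X\mid g(\mathbf x)=f(\mathbf x)\},
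$$

where $g$ is affine and $g\le f$ on $X$. We show that every contact set lies in one face of $\mathcal C$.

Let $\mathbf o$ minimize $f-g$ over $S^1$, and put

$$
B(\mathbf x)=f(\mathbf x)-f(\mathbf o)-\nabla f(\mathbf o)^{\mathsf T}(\mathbf x-\mathbf o),
$$

with the ordinary gradient. By the first-order condition at $\mathbf o$,

$$
(f-g)(\mathbf x)\ge(f-g)(\mathbf o)+B(\mathbf x),\quad\forall\mathbf x\in S^1,\tag{12}
$$

with equality on $F(\mathbf o)$. By Taylor's theorem, $B(\mathbf x)=\|\mathbf x-\mathbf o\|_{\boldsymbol\xi}^2$ for some $\boldsymbol\xi$ between $\mathbf o$ and $\mathbf x$. In particular, $B(\mathbf x)\ge|\mathbf x-\mathbf o|^2$ on $S^1$.

Take $F$ and $\mathbf y$ from Lemma 3.3. By maximality, some $\mathbf y'\in X\cap F$ satisfies $|\mathbf y'-\mathbf y|\le\gamma\rho(\mathbf y)$, and hence $\|\mathbf y'-\mathbf y\|\le2\theta\rho$. By (4),

$$
\sqrt{B(\mathbf y')}\le(1+\theta)\bigl(\|\mathbf y-\mathbf o\|+2\theta\rho\bigr)\le\|\mathbf y-\mathbf o\|+5\theta\rho<3\rho .
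$$

Let $\mathbf x\in A$. Since $(f-g)(\mathbf x)=0\le(f-g)(\mathbf y')$ and $\mathbf y'\in F(\mathbf o)$, relation (12) gives $B(\mathbf x)\le B(\mathbf y')$. Thus $|\mathbf x-\mathbf o|<3\rho$, and (4) yields

$$
\|\mathbf x-\mathbf o\|\le(1+\theta)\sqrt{B(\mathbf y')}\le\|\mathbf y-\mathbf o\|+8\theta\rho .
$$

By (10), $\mathbf x\in F$. Hence $A\subset F$.

Triangulate the subdivision into domains of linearity without adding vertices, and call the result $\mathcal T$. It refines $\mathcal C$, and $g_T=h$ on each $T\in\mathcal T$. By Proposition 2.1, it is lossless.

Each $T$ lies within $3\delta s(\mathbf o)$ of the corresponding $\mathbf o$. For $\mathbf x\in T$, therefore, $\operatorname{diam}T\le6\delta s(\mathbf o)\le12\delta s(\mathbf x)$, which proves (i).

By (i), a simplex meeting the ball in (ii) has all its vertices within $3s(\mathbf x)/4$ of $\mathbf x$. In that range $s\ge s(\mathbf x)/4$, so (11) separates the points of $X$ by at least $\gamma\delta s(\mathbf x)/4$. Their number is bounded in terms of $n$ and $\gamma\delta$, and so is the number of simplices they span. This proves (ii). $\square$

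**Corollary 4.2** *Let $\mathcal S$ be any partition of $S^1$. If $f$ is as in Theorem 4.1, then $\mathcal S$ has lossless refinements with arbitrarily small simplices. Moreover, the convex functions for which $\mathcal S$ has a lossless refinement include an open dense set, with respect to the supremum norm on $S^1$.*

*Proof.* Let $\mathcal C$ be cut out by all facet hyperplanes of the simplices of $\mathcal S$, and take $s$ to be a small constant. Theorem 4.1 gives the first assertion.

The functions covered by that theorem are dense, as one sees by mollifying and adding a small multiple of $|\mathbf x|^2$. Fix such an $f$, with the set $X$ constructed above. We claim that, for every convex function close enough to $f$, each affinely spanning contact set in $X$ lies in a face of $\mathcal C$. If not, functions $f_i\to f$ would have a common spanning contact set $A$ lying in no face, because $X$ is finite. Their affine interpolants on $A$ converge. So $A$ is contained in a contact set of $f$, a contradiction. The construction of $\mathcal T$ from $X$ therefore works throughout a neighborhood of $f$. $\square$

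### Size of the refinement

Branch-and-bound creates simplices of very different sizes, so a uniform refinement would be wasteful. Call a triangulation *$\sigma$-regular* if each simplex $S$ contains a ball of radius $(\operatorname{diam}S)/\sigma$.

**Theorem 4.3** *Let $f$ be as in Theorem 4.1. Every $\sigma$-regular triangulation $\mathcal S$ of $S^1$ has a lossless refinement that divides each simplex into at most $C'$ pieces, where $C'$ depends only on $f$, $S^1$ and $\sigma$.*

*Proof.* Write $\ell_S=\operatorname{diam}S$. The constants $c_1,c_2\ge1$ below depend only on $n$ and $\sigma$. Solid angles are bounded below, so boundedly many simplices share a vertex. They are connected through common facets, and every edge of $S$ has length at least $\ell_S/\sigma$. Hence $\ell_{S'}\le c_1\ell_S$ whenever $S$ and $S'$ meet.

For a face $F$, let $u_F$ be the piecewise linear function equal to $0$ at the vertices of $F$ and to $1$ at all other vertices. Let $u_\emptyset=1$. On simplices meeting $S$, these functions have gradients of norm at most $c_2/\ell_S$. On the other simplices, $u_S=1$. Thus $u_S$ is $(c_2/\ell_S)$-Lipschitz on $S^1$, and every simplex disjoint from $S$ is at distance at least $\ell_S/c_2$ from it. It follows that

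$$
\ell_S\,u_F(\mathbf x)\le c_2\,d(\mathbf x,F),\qquad
\ell_S\le c_1\ell_{S'}+c_2\,d(\mathbf x,S')\tag{13}
$$

for all $\mathbf x\in S$, all faces $F$ and all $S'\in\mathcal S$. For the first inequality, either $d(\mathbf x,F)\ge\ell_S/c_2$, or a shortest segment from $\mathbf x$ to $F$ passes only through simplices meeting $S$.

Let $\mathbf x\in S$, let $E=F\cap G$, and let $t=\max\{d(\mathbf x,F),d(\mathbf x,G)\}$. Since $u_E\le u_F+u_G$,

$$
\ell_S\,u_E(\mathbf x)\le2c_2t.\tag{14}
$$

Suppose that $E\ne\emptyset$. If $u_E(\mathbf x)<1$, renormalizing the barycentric coordinates of $\mathbf x$ on the vertices of $E$ shows that $d(\mathbf x,E)\le\ell_Su_E(\mathbf x)\le2c_2t$. If $u_E(\mathbf x)=1$, then $\ell_S\le2c_2t$. The second inequality of (13), applied at the point of $F$ nearest to $\mathbf x$, then gives $\operatorname{diam}F\le c_1\ell_S+c_2t$. So $d(\mathbf x,E)\le t+\operatorname{diam}F$ is again at most a constant times $t$. A point outside $S^1$ can first be projected onto $S^1$, which adds one to the constant. Hence (2) holds with $\kappa$ depending only on $n$ and $\sigma$.

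Now define

$$
s(\mathbf x)=\min_{S'\in\mathcal S}\left\{\frac{\ell_{S'}}{2c_2}+d(\mathbf x,S')\right\}.
$$

This function is 1-Lipschitz, and (13) gives $\ell_S/(2c_1c_2)\le s\le\ell_S/(2c_2)$ on $S$. By (14) with $E=\emptyset$, it is a size function. Each $S$ is covered by a bounded number of balls of radius $s(\mathbf x)/2$ with centers $\mathbf x\in S$. Theorem 4.1(ii) completes the proof. $\square$

Suppose that the usual bounds on a $\sigma$-regular triangulation with $N$ simplices prove $\max_Df\le\alpha+\varepsilon$, where $\varepsilon\ge0$. By (1), the same inequality is proved by at most $C'N$ linear programs, all with feasible set $D$. Their objective functions depend only on $f$ and the triangulation.

## 5 Radial subdivision for general convex functions

We now assume only that $f$ is convex, and allow only radial subdivisions. Small, well-shaped simplices are no longer enough. For $f(\mathbf x)=|x_1-x_2|$, the triangle with vertices $(0,0)$, $(t,0)$, $(0,t)$ has $g_S(\mathbf x)=x_1+x_2$ for every $t>0$. This exceeds $f$ by $2$ at $(1,1)$.

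Theorem 4.3 of [9] asserts convergence of the gap for a fixed $D$ under the extended $\omega$-subdivision rule. We do not rely on it. Case 2 of its proof replaces a difference quotient of $g_S$ by that of $f$, and in the example above these quotients along the diagonal are $\sqrt2$ and $0$.

We use the following property of the bisection rule of Maubach [10] and Traxler [13]. The rule repeatedly splits a simplex at the midpoint of an edge, and all descendants of a given simplex fall into finitely many similarity classes. Their diameters therefore tend to zero. The localization in the next proof is the one familiar from Cousin's lemma.

**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $S$ be an $n$-simplex, let $K\subset\mathbb R^n$ be compact, and let $\varepsilon>0$. Then $S$ has a radial partition $\mathcal T$ such that*

$$
g_T\le f+\varepsilon\ \text{ on }K,\quad\forall T\in\mathcal T.\tag{15}
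$$

*In particular, if $S=K=S^1$, then $\beta'(\mathcal T,D)\le\max_Df+\varepsilon$ for every $D$.*

*Proof.* We use induction on the dimension, starting from the trivial case of dimension zero.

*Step 1: Homogeneous functions.* Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and positively homogeneous, let $\Sigma$ be an $n$-simplex containing $\mathbf 0$, and let $\zeta>0$. We claim that $\Sigma$ has a radial partition on each member of which the interpolant of $\varphi$ is a linear function $L$ satisfying

$$
L(\mathbf d)\le\varphi(\mathbf d)+\zeta|\mathbf d|,\quad\forall\mathbf d\in\mathbb R^n.\tag{16}
$$

After subdividing around $\mathbf 0$, we may assume that $\Sigma=\operatorname{conv}(\{\mathbf 0\}\cup F)$, where the facet $F$ spans a hyperplane $H=\{\mathbf x\mid\mathbf a^{\mathsf T}\mathbf x=1\}$. Let $r=1/(2|\mathbf a|)$, and let

$$
K'=\left\{\frac{\mathbf v+r\mathbf d}{\mathbf a^{\mathsf T}(\mathbf v+r\mathbf d)}\ \middle|\ \mathbf v\in F,\ |\mathbf d|\le1\right\}\subset H.
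$$

The denominators lie in $[1/2,3/2]$, so $K'$ is compact. Apply the induction hypothesis in $H$ to $\varphi$, $F$ and $K'$, with tolerance $2r\zeta/3$. Joining the resulting simplices to $\mathbf 0$ gives a radial partition of $\Sigma$.

Let $L$ be the interpolant on one of its members, and let $\mathbf v\in F$ be a vertex of that member. Since $\varphi(\mathbf 0)=0$, the function $L$ is linear. For $|\mathbf d|=1$, homogeneity and subadditivity give

$$
\varphi(\mathbf v)+rL(\mathbf d)=L(\mathbf v+r\mathbf d)\le\varphi(\mathbf v+r\mathbf d)+r\zeta\le\varphi(\mathbf v)+r\varphi(\mathbf d)+r\zeta .
$$

This proves (16).

*Step 2: Localization.* Suppose that $S$ has no radial partition satisfying (15). Then neither does one of its two halves under the Maubach–Traxler rule. Continuing, we obtain nested simplices $S_i$, none of which has such a partition. They shrink to a point $\mathbf p$.

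Let $t_i=\operatorname{diam}S_i$. Along a subsequence, the vertices of $\Sigma_i=(S_i-\mathbf p)/t_i$ converge to those of a simplex $\Sigma\ni\mathbf 0$. This simplex is $n$-dimensional, because there are only finitely many similarity classes. The convex functions

$$
f_i(\mathbf d)=\frac{f(\mathbf p+t_i\mathbf d)-f(\mathbf p)}{t_i}
$$

converge pointwise, and hence uniformly on compact sets, to the directional derivative $\varphi=f'(\mathbf p;\cdot)$.

Choose $\zeta>0$ with $\zeta|\mathbf x-\mathbf p|\le\varepsilon/2$ on $K$, and take the partition $\mathcal R$ of $\Sigma$ from Step 1. Let $A_i$ be the affine map carrying the vertices of $\Sigma$ to the corresponding vertices of $\Sigma_i$. Then $A_i$ tends to the identity, and the simplices $R_i=\mathbf p+t_iA_iR$, for $R\in\mathcal R$, form a radial partition of $S_i$.

The gradient of $g_{R_i}$ equals that of the interpolant of $f_i$ on $A_iR$. It therefore tends to the gradient of the interpolant $L$ of $\varphi$ on $R$. The vertices of $R_i$ tend to $\mathbf p$, so $g_{R_i}(\mathbf x)$ converges uniformly on $K$ to

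$$
f(\mathbf p)+L(\mathbf x-\mathbf p)\le f(\mathbf p)+f'(\mathbf p;\mathbf x-\mathbf p)+\varepsilon/2\le f(\mathbf x)+\varepsilon/2 .
$$

Since $\mathcal R$ is finite, the partition of $S_i$ satisfies (15) for large $i$. This is a contradiction. $\square$

### Exact termination

Problem $\mathrm P'(S)$ always has an optimal solution among the vertices of $D$, a finite set independent of $S$. This lets us pass from Theorem 5.1 to zero tolerance. Starting with $\alpha=-\infty$, call exact_bb$(1,S^1)$:

```
procedure exact_bb(i, S)
    compute a vertex ω of D that solves P'(S);
    if f(ω) > α then α ← f(ω); x* ← ω; end if
    if g_S(ω) > α then
        if ω ∈ S then R ← the children of S around ω;
        else R ← {S};
        end if
        replace each member of R by a radial partition of it
            satisfying (15) with K = S¹ and ε = 1/i;
        for each T ∈ R do call exact_bb(i+1, T); end for
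    end if
end.
```

**Theorem 5.2** *If $f$ is strictly convex on $S^1$, then* exact_bb *terminates after finitely many calls with an exact maximizer $\mathbf x^*$ of $f$ over $D$. This holds in whatever order the pending calls are executed.*

*Proof.* Each call creates finitely many calls. If there were infinitely many in all, there would be a sequence $S^1\supset S^2\supset\cdots$ of subdivided simplices, with $S^i$ treated at depth $i$. Their solutions $\boldsymbol\omega^i$ satisfy $g_{S^i}(\boldsymbol\omega^i)>f(\boldsymbol\omega^i)$. Some vertex $\mathbf w$ of $D$ equals $\boldsymbol\omega^i$ for infinitely many $i$.

Suppose that $\mathbf w\in S^i$ for all $i$. At its first occurrence, $\mathbf w$ is used as a subdivision point, and it is then a vertex of every later $S^i$. Hence $g_{S^i}(\mathbf w)=f(\mathbf w)$ for those $i$, and $\mathbf w$ cannot occur again. Therefore $\mathbf w\notin S^j$ for some $j$.

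By strict convexity and compactness,

$$
c=\min_{\mathbf v\in S^j}\left\{\frac{f(\mathbf v)+f(\mathbf w)}2-f\left(\frac{\mathbf v+\mathbf w}2\right)\right\}>0 .
$$

Let $i>j$ satisfy $\boldsymbol\omega^i=\mathbf w$, and let $\mathbf v$ be a vertex of $S^i$. Since $g_{S^i}(\mathbf v)=f(\mathbf v)$ and $g_{S^i}(\mathbf w)>f(\mathbf w)$, the function $g_{S^i}-f$ exceeds $c$ at $(\mathbf v+\mathbf w)/2\in S^1$. By construction it is at most $1/(i-1)$ there. This is a contradiction for large $i$.

At termination, the simplices that were not subdivided cover $S^1$, and each satisfies $f\le g_S\le\alpha=f(\mathbf x^*)$ on $D\cap S$. $\square$

## 6 Concluding remarks

The weakening of the bound caused by dropping the simplex constraint depends on the partition, and can be repaired by refining it. For a $C^2$ objective function with positive definite Hessian, the loss can be removed for all feasible sets at once. On shape-regular triangulations, this costs a constant factor in the number of simplices. For every convex objective function, radial subdivisions make the loss arbitrarily small, and for a strictly convex one they give exact termination even in depth-first order.

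These results concern what subdivision can achieve, and we make no claim of practical efficiency. The constants obtained in Section 4 grow rapidly with $n$, and the proof of Theorem 5.1 gives no bound on the size of the partition.

Two questions remain open. We do not know whether a lossless refinement exists for every convex function; by Corollary 4.2, the exceptions for a given partition form a nowhere dense set. Nor do we know whether the lossless refinements of Section 4 can always be reached by radial subdivisions.

## References

[1] Bishop, C.J., "Nonobtuse triangulations of PSLGs", *Discrete & Computational Geometry* **56** (2016), 43–92.

[2] Boissonnat, J.-D., F. Nielsen, and R. Nock, "Bregman Voronoi diagrams", *Discrete & Computational Geometry* **44** (2010), 281–307.

[3] Cheng, S.-W., and S.-H. Poon, "Three-dimensional Delaunay mesh generation", *Discrete & Computational Geometry* **36** (2006), 419–456.

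[4] Cohen-Steiner, D., É. Colin de Verdière, and M. Yvinec, "Conforming Delaunay triangulations in 3D", *Computational Geometry* **28** (2004), 217–233.

[5] Edelsbrunner, H., and T.S. Tan, "An upper bound for conforming Delaunay triangulations", *Discrete & Computational Geometry* **10** (1993), 197–213.

[6] Falk, J.E., and K.R. Hoffman, "A successive underestimation method for concave minimization problems", *Mathematics of Operations Research* **1** (1976), 251–259.

[7] Hoffman, A.J., "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* **49** (1952), 263–265.

[8] Horst, R., "An algorithm for nonconvex programming problems", *Mathematical Programming* **10** (1976), 312–321.

[9] Kuno, T., "A modified simplicial algorithm for convex maximization based on an extension of ω-subdivision", *Journal of Global Optimization* **71** (2018), 297–311.

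[10] Maubach, J.M., "Local bisection refinement for $n$-simplicial grids generated by reflection", *SIAM Journal on Scientific Computing* **16** (1995), 210–227.

[11] Murphy, M., D.M. Mount, and C.W. Gable, "A point-placement strategy for conforming Delaunay tetrahedralization", *International Journal of Computational Geometry & Applications* **11** (2001), 669–682.

[12] Ruppert, J., "A Delaunay refinement algorithm for quality 2-dimensional mesh generation", *Journal of Algorithms* **18** (1995), 548–585.

[13] Traxler, C.T., "An algorithm for adaptive mesh refinement in $n$ dimensions", *Computing* **59** (1997), 115–137.
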